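# Recursive Tube Support Pursuit: Sparse Coding over the Overcomplete DCT in Fixed Dimension with Overhead Polylogarithmic in Size and Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract:** Support pursuit and hard thresholding are routinely used to code images over the overcomplete discrete cosine transform (DCT). Their guarantees say little about this dictionary, whose restricted condition number is exponential in the sparsity. We propose recursive tube support pursuit (RTSP) for the overcomplete DCT with $d$ atoms, in any fixed dimension and with redundancy at least two along each axis. Given an image and a tolerance $E$, it returns a code with residual at most $(1+\varepsilon)E$ in polynomially many arithmetic operations. For every code $x^*$ with residual at most $E$, the output has at most $\varepsilon^{-2}\|x^*\|_0\,\mathrm{polylog}(d/\varepsilon+\|x^*\|_2/E)$ nonzero entries. No frequency separation, restricted condition number or noise model is assumed. The output uses the given atoms, and the error is measured on every pixel. To our knowledge, earlier bounds for images in this setting were polynomial in the dynamic range $\|x^*\|_2/E$. The main difficulty lies at the corners of the image, which we resolve by fitting along diagonal tubes and coding the differences between successive fits. For Gaussian denoising, we obtain a sparse code that satisfies the $\ell_0$ oracle inequality up to logarithms of size and dynamic range.

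**Keywords:** sparse representation; support pursuit; overcomplete DCT; coherent dictionaries; image denoising

## 1. Introduction

Many image processing methods describe a patch $y\in\mathbb R^n$ by a few columns of a dictionary $D\in\mathbb R^{n\times d}$ [1,2]. Their basic computational step is

$$\min_x\ \|x\|_0\quad\text{s.t.}\quad\|y-Dx\|_2\le E. \tag{1}$$

A standard fixed dictionary is the overcomplete DCT. In dimension $q$, we use the form

$$D_{t,k}=\prod_{a=1}^q\cos\frac{\pi k_a(t_a+\frac12)}{M},\qquad t\in\{0,\dots,N-1\}^q,\quad k\in\{0,\dots,M-1\}^q, \tag{2}$$

where $M\ge2N$, $n=N^q$ and $d=M^q$. Images have $q=2$. Normalizing the columns changes coefficients by factors polynomial in $d$ and does not affect our results.

### 1.1. Support Pursuit and Hard Thresholding Methods

Shang et al. [1] proposed stochastic recursive gradient support pursuit as a faster version of GraSP [3]. They applied it to denoising with a twofold redundant DCT on each axis. Their convergence theorem requires a restricted condition number below $\sqrt2$.

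The dictionary (2) is far from this regime. For $j<M$, the function $(1-\cos(\pi(t_1+\frac12)/M))^j$ combines $j+1$ atoms with coefficients of $\ell_1$-norm $2^j$, yet it is bounded by one on the patch. Hence the restricted condition number $\kappa$ at sparsity $j+1$ is at least $4^j/(j+1)$.

The best general methods compete with an $s$-sparse code by using $O(\kappa s)$ atoms [4]. Under a small-set expansion hypothesis, no fixed smaller power of $\kappa$ is possible for general dictionaries [5]. Classical greedy analyses [6,7] can avoid $\kappa$, but they pay the factor $(\|x^*\|_2/E)^2$ for normalized atoms. This factor makes the bound vacuous at high accuracy. We ask whether Problem (1) can be solved almost optimally for the dictionary that is actually used on images.

### 1.2. Our Contributions

Throughout, $q$ is fixed, $M\ge2N$, and time counts exact arithmetic operations and comparisons, with elementary functions available.

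1. We solve Problem (1) in polynomial time with residual factor $1+\varepsilon$ and sparsity factor $\varepsilon^{-2}\mathrm{polylog}(d/\varepsilon+\|x^*\|_2/E)$ (Theorem 3). This improves the dependence on the dynamic range exponentially.
2. We obtain the corresponding result for sparsity-constrained least squares. The additive error is $\delta\|x^*\|_2$, and the overhead is polylogarithmic in $1/\delta$ (Corollary 1).
3. We prove that a sum of sinusoids with bounded coefficients that is small along a diagonal tube is much sparser near the end of that tube (Lemma 4). A telescoping identity turns this into a recursion on the dimension (Theorem 2). These are the main new ideas.
4. We obtain a polynomial-time denoiser whose risk and sparsity match the $\ell_0$ oracle up to logarithms of size and dynamic range (Corollary 2).

Section 2 gives notation and related work. Section 3 describes the method, and Section 4 states its guarantees. Section 5 treats denoising, and Section 6 concludes. The proofs are in Appendix A.

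## 2. Related Work

### 2.1. Notation

Intervals denote sets of integers, and $\|y\|_X$ is the $\ell_2$-norm on $X$. A *tone* is a function $e^{i\langle\omega,t\rangle}$, and a *sum* is a finite linear combination of tones. For a sum $g$, we write $\#g$ for its number of terms and $|g|_1$ for the $\ell_1$-norm of its coefficients. Both are subadditive, submultiplicative and invariant under unimodular affine changes of $t$.

A Laurent polynomial $p$ acts as the filter $p[h](t)=\sum_up_uh(t+u)$. It multiplies $e^{i\lambda t}$ by $p(e^{i\lambda})$. Its coefficient norm is $\|p\|_2$. Its maximum modulus $\|p\|_\infty$ on the unit circle bounds its operator norm on $\ell_2(\mathbb Z)$.

We use a size parameter $\Gamma\ge4$ and an accuracy parameter $m=\lceil C_0\log_2\Gamma\rceil$.

- A number is *tame* if its modulus is at most $\Gamma^C$. A data vector is tame if its norm is, and a sum $g$ is tame if $|g|_1$ is. All side lengths are tame.
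- We write $a\lesssim b$ for $a\le m^Cb$.
- The symbol $\nu$ denotes any error bounded by $(m\Gamma)^C2^{-m}$. We write $g\approx h$ if $|g-h|\le\nu$ pointwise on the stated set.

The constants $C$ depend only on $q$ and on the exponents of inputs assumed tame. They never depend on $C_0$. We fix $C_0$ last, so that every $\nu$ is below any required fixed power of $1/\Gamma$.

### 2.2. Coherent Fourier Dictionaries

Near-optimal sparse coding is assumed as a subroutine in signal space CoSaMP [8], whose authors point out the difficulty of providing it for coherent dictionaries. Band exclusion [9] and convex super-resolution [10] handle Fourier dictionaries when the frequencies are separated.

The closest work without separation is one-dimensional Fourier interpolation. For an $s$-sparse signal, Chen et al. [11] output $\tilde O(s^{10})$ tones, and Song et al. [12] output $\tilde O(s^4)$. The number of fitted coefficients was reduced to $\tilde O(s^{15/4})$ in [13] and to $\tilde O(s^3)$ in [14], which also reports a subsequent algorithm with $\tilde O(s^2)$ samples. These methods use few samples and need no bound on the coefficients. We read the whole image and pay logarithmically for coefficient size. In return, we obtain nearly linear sparsity in the prescribed dictionary in every fixed dimension.

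### 2.3. Filters and Windows

Filters that reproduce a sum of tones underlie the estimators of Harchaoui et al. [15] and Ostrovskii [16]. We borrow this idea and build approximate one-sided filters from classical Blaschke products. Our pursuit estimate is a weighted form of the standard greedy argument [6,7]. Flat windows are standard in sparse Fourier algorithms [17], and dyadic decompositions toward endpoints appear in [16,18]. Our one-dimensional sub-solver combines these tools.

## 3. Our Recursive Tube Support Pursuit Method

### 3.1. Coders, Windows and Slices

We first work with a penalized problem and arbitrary frequencies.

**Definition 1.** Let $X'\subseteq X\subset\mathbb Z^c$ be finite. A *coder from $X$ to $X'$* takes tame data $y$ on $X$ and a tame price $\tau\ge1$. In time polynomial in $|X|$ and $m$, it returns a tame sum $g$ such that, for every tame sum $f$,

$$\|y-g\|_{X'}^2+\tau\#g\ \lesssim\ \|y-f\|_X^2+\tau\#f+\nu. \tag{3}$$

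If $X'=X$, we call it a coder *on* $X$.

A box with $\lesssim1$ points has a *trivial coder*, which takes the better of zero and the discrete Fourier interpolant. On one point, this is hard thresholding.

**Windows.** For a nonempty interval $I$ and a margin $w>0$, let $I^+$ be the integers within distance $w$ of $I$. Put $r=\lfloor w/(2m)\rfloor$. Enlarge $I$ by $mr$ at each end, and convolve its indicator $m$ times with the uniform distribution on $[-r,r]$. The resulting *window* $W$ takes values in $[0,1]\subset\mathbb R$, equals one on $I$, and vanishes outside $I^+$.

On any $P$ consecutive integers containing $I^+$, Fourier inversion gives

$$W(t)e^{i\omega t}=\sum_{k=0}^{P-1}\chi(\omega-\theta_k)e^{i\theta_kt},\qquad \theta_k=\frac{2\pi k}P,\qquad\chi(\theta)=\frac1P\sum_tW(t)e^{i\theta t}. \tag{4}$$

Call $\theta_k$ *near* $\omega$ if their distance on the circle is less than $4\pi m/w$. The *expansion* of the left side keeps only the near terms. Whenever an algorithm outputs a window times a sum, it replaces the window by its expansion, with $\omega=0$, on the range of interest. We write $V_\ell$ for the window of $[0,\ell/4]$ with margin $\ell/4$.

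**Slices.** Let $I=\prod_aI_a$ be a box with margins $w_a$ satisfying $P_a:=|I_a^+|\lesssim w_a$. Let $W$ be the product window, let $P=\prod_aP_a$, and let $\theta_k$ range over the product grid. The *slices* of $y(u,t)$ and the *reassembly* of functions $g_k(u)$ are

$$y_k(u)=\frac1{\sqrt P}\sum_tW(t)y(u,t)e^{-i\langle\theta_k,t\rangle},\qquad g(u,t)=\frac1{\sqrt P}\sum_kg_k(u)e^{i\langle\theta_k,t\rangle}.$$

Coding each slice turns a coder from $X$ to $X'$ into one from $X\times I^+$ to $X'\times I$ (Lemma 1).

**Gluing.** Suppose that $\lesssim1$ functions $\pi_a$, each bounded by one, add up to one on $X'$. Suppose that on $X'$ each is $\approx$ a tame sum with $\lesssim1$ terms. If $g_a$ codes $y$ on $X'\cap\operatorname{supp}\pi_a$, then $\sum_a\pi_ag_a$ satisfies (3) by the triangle inequality. We use two instances.

**(G1)** A *corner coder* goes from $[0,N)^q$ to $[0,2N/3]^q$. Its $2^q$ reflections give a coder on $[0,N)^q$. For the $\pi_a$, take products of $W(t_j)$ or $1-W(t_j)$ over the axes, where $W$ is the window of $[0,N/2]$ with margin $N/6$.

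**(G2)** For $L\ge2$ and $b=L/(256q)$, define the punctured cube

$$\Pi_L=\{t\in[0,2L/3]^q:\ \max_at_a>b\}.$$

A coder on $[0,L)^{q-1}$ gives a coder from $[0,L)^q$ to $\Pi_L$. For each axis $a$, slice along that axis with interval $(b/2,2L/3]$ and margin $b/2$. Glue the results with $\pi_a=(1-W(t_a))\prod_{j<a}W(t_j)$, where $W$ is the window of $[0,b/2]$ with margin $b/2$.

### 3.2. The Sub-solver

Let $A$ have columns $a_j$ of norm at most one, with costs $c_j\ge1$. For $0<\gamma\le1$, put

$$F(x)=\|y-Ax\|_2^2+\gamma^2\|x\|_2^2.$$

*Regularized pursuit* maintains the minimizer $x$ of $F$ over an index set $S$. Each step adds the index $j\notin S$ that maximizes $|\langle a_j,y-Ax\rangle|^2/c_j$, if any index remains. At all times, $\|x\|_2\le\|y\|_2/\gamma$.

Let $U$ be the unitary $N\times N$ inverse discrete Fourier transform.

> **Algorithm 1: Corner coder in dimension one**
>
> 1. Set $T=\lceil\log_2(2+\|y\|_2)\rceil$ and $w=\lfloor N/(6T)\rfloor$. If $w=0$, use the trivial coder.
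> 2. Define $X_k=[0,N-kw)$, $\gamma_k=24^{-k}$ and $F_k(x)=\|y-Ux\|_{X_k}^2+\gamma_k^2\|x\|_2^2$.
> 3. For each $K=1,\dots,N$, start with $S=\varnothing$ and $x_0=0$. For $k=1,\dots,T$, take $K$ unit-cost pursuit steps on $F_k$ from the current $S$, obtaining $x_k$.
> 4. Among zero and the resulting sums $Ux_T$, return the one minimizing the left side of (3).

### 3.3. Recursion on the Dimension

The sub-solver works because a sum of $s$ tones has, near an endpoint, a representation in normalized tones whose $\ell_1$-norm is about $\sqrt s$ times its norm. This fails at a corner.

On an $N\times N$ image, the ridge function $v=V_\ell(t_1+t_2)$ is approximated by about $s=N/\ell$ tones. It occupies at most $\ell^2$ pixels, so its correlation with any normalized tone is at most $\|v\|_2/s$. Every representation of it therefore has $\ell_1$-norm at least $s\|v\|_2$. Likewise, isolating the corner with a product of two one-dimensional windows spends about $s^2$ tones.

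We use these ridges as cutoffs. A tone confined to a corner region of side $\ell$ then costs about $N/\ell$ global tones, so we must make the signal in that region sparser by the same factor. We do this by subtracting a fit on the diagonal tube $\mathcal T_\ell$. Define

$$Q_\ell=[-\ell,\ell]^q,\qquad\mathcal T_\ell=\{t:\ 4\ell\le t_1\le N/2,\ \ |t_a-t_1|\le3\ell\text{ for all }a\}.$$

In the coordinates $(t_1,t_2-t_1,\dots,t_q-t_1)$, the tube is a box. We code it by slicing the last $q-1$ coordinates with margin $\ell$ and applying the one-dimensional coder. For $\ell\le N/32$, this reads only pixels of $[0,N)^q$.

> **Algorithm 2: Corner coder in dimension $q\ge2$**
>
> 1. If $N<32$, use the trivial coder. Otherwise set $\ell_j=2^j$ for $0\le j\le J$, where $\ell_J\le N/32<2\ell_J$. Put $v_j(t)=V_{\ell_j}(t_1+\dots+t_q)$.
> 2. For each $j$, code $y$ on $\mathcal T_{\ell_j}$ at price $\tau$, obtaining $Y_j$.
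> 3. Code each function in Table 1 and multiply the result by its cutoff.
> 4. Return $Y_J$ plus all these products.

**Table 1.** The pieces coded by Algorithm 2.

| Piece | Cutoff | Function | Coder | Price |
|---|---|---|---|---|
| Outer | $1-v_J$ | $y-Y_J$ | $[0,N)^q$ to $\Pi_N$ | $\tau$ |
| Shell, $1\le j\le J$ | $v_j-v_{j-1}$ | $y-Y_j$ | $[0,\ell_j)^q$ to $\Pi_{\ell_j}$ | $\tau N/\ell_j$ |
| Difference, $0\le j<J$ | $v_j$ | $Y_j-Y_{j+1}$ | $Q_{\ell_j}$ to $[0,\ell_j/2]^q$ | $\tau N/\ell_j$ |
| Apex | $v_0$ | $y-Y_0$ | on $\{0\}$ | $\tau N$ |

The first two rows use (G2). The differences are known on all of $\mathbb Z^q$, so we slice them in all directions with margin $\ell_j/2$ and apply hard thresholding. Each $Y_j$ is computed directly from $y$. This prevents logarithmic losses from multiplying across scales.

### 3.4. The Complete Algorithm

A final pursuit reduces the residual factor to $1+\varepsilon$. On $[0,L)$ with $L\ge8$, let $\ell^*$ be the largest power of two not exceeding $L$. The following *axis windows* add up to one:

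- $V_1$, of scale 1, and $V_\ell-V_{\ell/2}$, of scale $\ell=2,4,\dots,\ell^*$;
- their mirror images;
- $1-V_{\ell^*}(t)-V_{\ell^*}(L-1-t)$, of scale $\ell^*$.

A *tile* $R$ is a nonzero product of $q$ axis windows, with scales $\ell_1,\dots,\ell_q$. There are $\lesssim1$ tiles, and they add up to one. Put

$$\operatorname{vol}R=\prod_a2\ell_a,\qquad c_R=L/\min_a\ell_a.$$

Give the smallest interval containing the support of the $a$-th factor the margin $\ell_a/8$. Its enlargement lies in $[0,L)$ and has $P_a$ points, where $\ell_a/8\le P_a\le3\ell_a$.

The *tile atoms* are $R(t)e^{i\langle\omega,t\rangle}/\sqrt{\operatorname{vol}R}$, with cost $c_R$. They have norm at most one. The frequency lies in $(2\pi/L)\mathbb Z$ on one chosen axis of smallest scale, and in $(2\pi/P_a)\mathbb Z$ on the others.

> **Algorithm 3: RTSP**
>
> **Input:** $y$, $E>0$, $0<\varepsilon\le1$.
>
> 1. Start a list with zero and an exact code having at most $n$ nonzeros. If $N<4$, go to Step 4.
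> 2. Rescale so that $\bar E:=2^{q/2}E=\sqrt n$. Extend $y$ to $\bar y$ on $[-N,N)^q$ by the reflections $t_a\mapsto-1-t_a$.
> 3. For all $s\in\{1,\dots,n\}$ and $\Gamma\in\{4,8,\dots,2^n\}$ with $\Gamma\ge d/\varepsilon$ and $\|y\|_2\le\Gamma^3E$:
>    - Code $\bar y$ on the whole cube at price $\tau=n/s$, obtaining $g_1$.
>    - Run regularized pursuit on $\bar y-g_1$ with the tile atoms and $\gamma=\Gamma^{-C_1}$. Stop when $\sqrt F\le(1+3\varepsilon/4)\bar E$ or no atom remains. Call the fit $g_2$.
>    - Convert $g_1+g_2$ into atoms of $D$ as in Appendix A.7. Undo the scaling and add the code to the list.
> 4. Return the sparsest listed code with residual at most $(1+\varepsilon)E$.

The constant $C_1$ depends only on $q$ and is fixed before $C_0$. The exact code in Step 1 exists because $D$ consists of rows of an invertible DCT matrix.

## 4. Convergence Analysis

### 4.1. Guarantees for the Sub-solver

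**Lemma 1.** (a) *The expansion of* (4) *has at most $4mP/w+1$ terms, coefficients of modulus at most one, and error $\nu$.*

(b) *Slicing and reassembly satisfy*

$$\sum_k\|y_k\|_X^2\le\|y\|^2_{X\times I^+},\qquad\|y-g\|^2_{X'\times I}\le\sum_k\|y_k-g_k\|^2_{X'}.$$

(c) *The slices of a tame sum $f$ are $\approx$ tame sums $\tilde f_k$ with $\sum_k\#\tilde f_k\lesssim\#f$.*

*Consequently, slicing turns coders into coders.*

**Lemma 2.** *Start regularized pursuit from $S_0$. Fix $x^\circ$ and $\eta>0$, and let $Z=\sum_{j\notin S_0}\sqrt{c_j}\,|x_j^\circ|$. Then $\sqrt{F(x)}\le\sqrt{F(x^\circ)}+\eta$ holds after adding indices of total cost at most*

$$2(Z/\eta)^2\bigl(1+2\ln^+(\|y\|_2/\eta)\bigr).$$

The next lemma takes the place of a restricted Hessian assumption.

**Lemma 3.** *Let $\Lambda$ be a set of $s$ frequencies and let $w\ge1$ be a tame integer.*

(a) *There is a polynomial $\varphi$ of degree at most $w$ such that $\|\varphi\|_\infty\le3$, $\|\varphi\|_2^2\le2sm/w$, and $\varphi(e^{i\lambda})\approx1$ on $\Lambda$.*

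(b) *If $b\ge1$ is an integer and $8smb\le w$, there is a polynomial $\psi$ with all degrees in $[b,w+b]$ such that $\|\psi\|_\infty\le5$ and $\psi(e^{i\lambda})\approx1$ on $\Lambda$.*

A filter preserves the span of any set of tones. Applying $\varphi$ to the current fit therefore requires no new index, however ill-conditioned the selected tones are.

**Theorem 1.** *Algorithm 1 is a corner coder. Hence there is a coder on every interval.*

### 4.2. Guarantees for RTSP

**Lemma 4 (Tube lemma).** *Let $1\le\ell\le N/32$ be an integer. For every tame sum $h$ on $\mathbb Z^q$, there is a tame sum $h'$ with*

$$\#h'\lesssim\frac\ell N\,\#h,\qquad\|h-h'\|_{Q_\ell}\lesssim\|h\|_{\mathcal T_\ell}+\nu.$$

The gain $\ell/N$ cancels the cost of a ridge cutoff.

**Theorem 2.** *For each fixed $q\ge2$, Algorithm 2 is a corner coder. Hence there is a coder on every cube in every fixed dimension.*

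**Theorem 3 (Main theorem).** *Fix $q$, and let $D$ be given by* (2) *with $M\ge2N$. For every $y\in\mathbb R^n$, $E>0$ and $0<\varepsilon\le1$, RTSP uses $d^{O(1)}$ operations and returns $\hat x$ with*

$$\|y-D\hat x\|_2\le(1+\varepsilon)E.$$

*For every $x^*$ satisfying $\|y-Dx^*\|_2\le E$,*

$$\|\hat x\|_0\le\frac{\|x^*\|_0}{\varepsilon^2}\left[\log_2\left(4+\frac d\varepsilon+\frac{\|x^*\|_2}E\right)\right]^{C}.$$

*Both exponents depend only on $q$.*

The algorithm needs neither the sparsity nor the norm of $x^*$. The theorem also covers the sparsity-constrained form studied in [1].

**Corollary 1.** *For the same dictionaries, let $s\ge1$ and $0<\varepsilon,\delta\le1$. In time polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$, one can find $\hat x$ with $\|\hat x\|_0\le\varepsilon^{-2}s\log_2^C(4d/(\varepsilon\delta))$ and*

$$\|y-D\hat x\|_2\le(1+\varepsilon)\min_{\|x\|_0\le s}\bigl(\|y-Dx\|_2+\delta\|x\|_2\bigr).$$

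## 5. Application to Image Denoising

We combine our coder with the thresholding argument of Donoho and Johnstone [19].

**Corollary 2.** *Let $D$ be as in Theorem 3, with $N\ge8$. Observe $y=y_0+\sigma z$, where $z$ is standard Gaussian. Suppose that $\sigma>0$ and a number $\Gamma\ge4+d+\|y_0\|_2/\sigma$ are given. In time polynomial in $d$ and $\log(\Gamma+\|y\|_2/\sigma)$, one can compute $\hat x$ such that, with probability at least $1-1/\Gamma$,*

$$\|D\hat x-y_0\|_2^2+\sigma^2\|\hat x\|_0\le(\log_2\Gamma)^C\min_{\|x\|_2\le\Gamma\sigma}\Bigl\{\|Dx-y_0\|_2^2+\sigma^2(\|x\|_0+1)\Bigr\}.$$

The clean image need not be sparse, and the competing codes may use arbitrarily clustered atoms.

## 6. Conclusions and Future Work

For the overcomplete DCT in fixed dimension with redundancy at least two, we showed that sparse coding can be approximated in polynomial time with overhead polylogarithmic in size and dynamic range. Exponentially large restricted condition numbers do not prevent this.

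The result is asymptotic. We have not optimized the exponents, and we claim no practical gain on $8\times8$ patches. The bound also weakens against codes with exponentially large coefficients. It remains open whether the dependence on $\log\|x^*\|_2$ can be removed for images, and whether the running time can be made nearly linear.

## Appendix A

### A.1. Proof of Lemma 1

For $0<|\theta|\le\pi$, the Fourier transform of the uniform distribution on $[-r,r]$ has modulus at most

$$\frac\pi{(2r+1)|\theta|}\le\frac{2\pi m}{w|\theta|}.$$

Thus $|\chi|\le1$ everywhere, and $|\chi(\omega-\theta_k)|\le2^{-m}$ unless $\theta_k$ is near $\omega$. Counting the near grid points proves (a).

Part (b) follows from Parseval's identity, since $0\le W\le1$ and $W=1$ on $I$.

The $k$-th slice of $e^{i\langle\lambda,u\rangle+i\langle\omega,t\rangle}$ is

$$\sqrt P\,e^{i\langle\lambda,u\rangle}\prod_a\chi_a(\omega_a-\theta_{k,a}).$$

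Keep it only if every coordinate of $\theta_k$ is near that of $\omega$. Each tone is kept in $\lesssim1$ slices, which proves (c).

Finally, apply (3) to each $y_k$ with competitor $\tilde f_k$, add the inequalities, and use (b) and (c). ∎

### A.2. Proof of Lemma 2

Write $F(x)=\|b-\tilde Ax\|_2^2$, where $b=(y,0)$ and $\tilde A$ stacks $A$ above $\gamma I$. Its columns $\tilde a_j$ have norm at most $\sqrt2$. The residual $r=b-\tilde Ax$ is orthogonal to the selected columns. With $\alpha=\max_j|\langle r,\tilde a_j\rangle|/\sqrt{c_j}$, we get

$$\|r\|_2^2=\langle r,b\rangle\le\|r\|_2\sqrt{F(x^\circ)}+\alpha Z.$$

Until the target is reached, this forces $Z>0$ and $\alpha\ge\eta\|r\|_2/Z$. Adding the chosen index $j$ lowers $\|r\|_2^2$ by at least $c_j\alpha^2/2$. It therefore multiplies $\|r\|_2^2$ by at most $1-c_j/K_0$, where $K_0=2Z^2/\eta^2$.

In particular, each such step costs at most $K_0$. Before the last step the residual exceeds $\eta$, so the earlier steps cost at most $2K_0\ln^+(\|y\|_2/\eta)$ in total. ∎

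### A.3. Proof of Lemma 3

Let $r=e^{-m/w}$ and

$$B(z)=\prod_{\lambda\in\Lambda}\frac{r(1-ze^{-i\lambda})}{1-r^2ze^{-i\lambda}}=\sum_{u\ge0}\beta_uz^u.$$

This is a Blaschke product in the variable $rz$, so $|B|\le1$ for $|z|\le1/r$. Also $B(0)=r^s$, and $B(e^{i\lambda})=0$ for $\lambda\in\Lambda$. Cauchy's estimate gives $|\beta_u|\le r^u$, and hence

$$\sum_{u>w}|\beta_u|\le e^{-m}\frac r{1-r}\le we^{-m}.$$

Put $\varphi=1-\sum_{u\le w}\beta_uz^u$. Then $\varphi\approx1$ on $\Lambda$ and $\|1-\varphi\|_\infty\le2$. Since $\sum_u|\beta_u|^2\le1$,

$$\|\varphi\|_2^2\le2-2r^s\le2sm/w.$$

This proves (a).

For (b), let $\varphi_0$ be the part of $\varphi$ of degree less than $b$. By Cauchy–Schwarz, its coefficients have $\ell_1$-norm at most $1/2$. Let $p$ be the part of $\sum_{k\ge0}\varphi_0^k$ of degree less than $b$. Its coefficients have $\ell_1$-norm at most 2, and $p(1-\varphi)\equiv1\pmod{z^b}$. Thus $\psi=1-p(1-\varphi)$ has all the stated properties. ∎

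We record a consequence of (a). Suppose $w<N$, and put $\Phi=\operatorname{diag}(\varphi(e^{2\pi ij/N}))$. Then $U\Phi U^*$ is the cyclic version of the filter. For every vector $z$ on $[0,N)$, Cauchy–Schwarz and Parseval's identity give

$$U\Phi U^*z=\varphi[z]\ \text{ on }[0,N-w),\qquad\|\Phi U^*z\|_1\le\sqrt{2Nsm/w}\,\|z\|_2. \tag{5}$$

### A.4. Proof of Theorem 1

We have $T\lesssim1$. If $w=0$, then $N\lesssim1$ and the trivial coder suffices. Otherwise $N/w\lesssim1$. All outputs are tame because $\|x_T\|_2\le24^T\|y\|_2$.

The zero candidate handles $f=0$. So let $s=\#f\ge1$, $e=\|y-f\|_{[0,N)}$ and $\rho_k=\sqrt{F_k(x_k)}$. Take $\varphi$ from Lemma 3(a) for the frequencies of $f$. In round $k$, define

$$h=(f-Ux_{k-1})\mathbf 1_{X_{k-1}},\qquad x^\circ=\Phi x_{k-1}+\Phi U^*h.$$

Then $\|h\|_2\le\rho_{k-1}+e$. Since $Ux_{k-1}+h=f$ on $X_{k-1}$, (5) gives $Ux^\circ=\varphi[f]\approx f$ on $X_k$. Moreover,

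$$\gamma_k\|x^\circ\|_2\le3\gamma_k(\|x_{k-1}\|_2+\|h\|_2)\le\rho_{k-1}/4+e/8.$$

Hence $\sqrt{F_k(x^\circ)}\le\rho_{k-1}/4+9e/8+\nu$.

The vector $\Phi x_{k-1}$ is supported on indices already selected. By (5), Lemma 2 applies with $Z\lesssim\sqrt s(\rho_{k-1}+e)$. Choose $\eta=(\rho_{k-1}+e+1)/4$. A budget $K\lesssim s$, independent of $k$, then ensures

$$\rho_k\le\rho_{k-1}/2+11e/8+1/4+\nu.$$

A budget above $N$ is equivalent to $K=N$, so the algorithm tries a sufficient budget. Iterating gives $\rho_T\le3e+2$, with at most $TK\lesssim s$ tones. Since $X_T\supseteq[0,2N/3]$ and $\tau s\ge1$, inequality (3) follows. Apply (G1) for the whole interval. ∎

### A.5. Proof of Lemma 4

First take $q=1$. Use the window of $\{0\}$ with margin $\ell$ and $P=2\ell+1$. Evaluating (4) at $t=0$ gives

$$\sum_k\chi(\theta-\theta_k)=1.$$

Also $\sum_k|\chi(\theta-\theta_k)|\lesssim1$ by Lemma 1. Each summand is a Laurent polynomial in $e^{i\theta}$ with degrees in $[-\ell,\ell]$.

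Let $\Lambda_k$ be the frequencies of $h$ near $\theta_k$, so that $\sum_k|\Lambda_k|\lesssim\#h$. Put $w=\lfloor N/4\rfloor$. Call $k$ *light* if $48m\ell|\Lambda_k|\le w$, and *heavy* otherwise. There are $\lesssim(\ell/N)\#h$ heavy indices.

For light $k$, take $\psi_k$ from Lemma 3(b) for $\Lambda_k$, with $b=6\ell$. Define

$$G(e^{i\theta})=\sum_{k\text{ light}}\chi(\theta-\theta_k)\psi_k(e^{i\theta}).$$

This filter has $\|G\|_\infty\lesssim1$ and degrees in $[5\ell,w+7\ell]$. At points of $[-\ell,\ell]$, it reads only values in $[4\ell,N/2]$. Therefore

$$\|G[h]\|_{[-\ell,\ell]}\lesssim\|h\|_{[4\ell,N/2]}. \tag{6}$$

For a frequency $\lambda$ of $h$,

$$1-G(e^{i\lambda})=\sum_{k\text{ heavy}}\chi(\lambda-\theta_k)+\sum_{k\text{ light}}\chi(\lambda-\theta_k)\bigl(1-\psi_k(e^{i\lambda})\bigr).$$

Every light term is $\approx0$. Indeed, its second factor is $\approx0$ if $\lambda\in\Lambda_k$, and its first factor is $\approx0$ otherwise. Thus $h-G[h]$ is $\approx$ a tame sum whose frequencies are all near heavy grid points.

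Expand these tones with the window of $[-\ell,\ell]$, margin $\ell$ and period $4\ell+1$, and call the result $h'$. Its frequencies lie on a single grid of spacing $2\pi/(4\ell+1)$, within $8\pi m/\ell$ of heavy points. So $h'$ is tame and has $O(m)$ terms per heavy index. On $[-\ell,\ell]$ we have $h-h'\approx G[h]$, and (6) proves the case $q=1$.

For general $q$, use the coordinates $u=t_1$ and $t_a'=t_a-t_1$. Slice in $t'$ with $I=[-2\ell,2\ell]^{q-1}$ and margin $\ell$. Then

$$Q_\ell\subseteq[-\ell,\ell]\times I,\qquad\mathcal T_\ell=[4\ell,N/2]\times I^+.$$

Apply the one-dimensional result to each $\tilde h_k$ and reassemble. Lemma 1(b,c) gives both bounds. ∎

### A.6. Proof of Theorem 2

We use induction on $q$, starting from Theorem 1. The induction hypothesis, Lemma 1 and (G2) provide every coder that Algorithm 2 calls. Assume $N\ge32$, fix a tame $f$, and put

$$\Theta=\|y-f\|^2_{[0,N)^q}+\tau\#f+\nu.$$

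*Step 1: the tube fits.* Let $h_j=f-Y_j$. The tube coder gives

$$\|h_j\|^2_{\mathcal T_{\ell_j}}+\tau\#h_j+\tau\#Y_j\lesssim\Theta.$$

By Lemma 4, there are tame sums $h_j'$ with

$$\|h_j-h_j'\|^2_{Q_{\ell_j}}+\frac{\tau N}{\ell_j}\#h_j'\lesssim\Theta. \tag{7}$$

*Step 2: the pieces.* Use the following competitors in (3):

- $h_J$ for the outer piece;
- $h_j'$ for the $j$-th shell, and $h_0'$ for the apex;
- $h_{j+1}'-h_j'$ for the $j$-th difference.

We have $y-Y_j=(y-f)+h_j$ and $Y_j-Y_{j+1}=h_{j+1}-h_j$. By Step 1, each competitor has penalized cost $\lesssim\Theta$ on the data set and at the price listed in Table 1. Hence each coded piece has penalized cost $\lesssim\Theta$ on its target set.

*Step 3: the error.* On $[0,N)^q$, telescoping $v_j(y-Y_j)$ gives

$$
\begin{aligned}
y={}&Y_J+(1-v_J)(y-Y_J)+\sum_{j=1}^J(v_j-v_{j-1})(y-Y_j)\\
&+\sum_{j=0}^{J-1}v_j(Y_j-Y_{j+1})+v_0(y-Y_0).
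\end{aligned}\tag{8}
$$

Within $[0,2N/3]^q$, every cutoff vanishes outside the target of its coder. To check this, write $u=\sum_at_a$.

- The cutoff $1-v_J$ is nonzero only if $u>\ell_J/4>N/256$.
- The cutoff $v_j-v_{j-1}$ is nonzero only if $\ell_j/8<u\le\ell_j/2$.
- The cutoff $v_j$ is nonzero only if $u\le\ell_j/2$.

All cutoffs are bounded by one, and there are $O(\log N)$ pieces. Substituting the coded pieces in (8) therefore gives squared error $\lesssim\Theta$. Replacing the cutoffs by their expansions adds only $\nu$, because the coded pieces are tame.

*Step 4: the number of terms.* The variable $u$ ranges over $O(N)$ integers. By Lemma 1(a), a cutoff of index $j$ has an expansion with $\lesssim N/\ell_j$ terms. For the outer cutoff this is $\lesssim1$. These factors match the prices in Table 1, so every product $g$ satisfies $\tau\#g\lesssim\Theta$. Together with Step 1, this proves (3).

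Each level makes polynomially many calls, and the recursion has depth at most $q$. The time is therefore polynomial and the output is tame. Finally, apply (G1). ∎

### A.7. Proof of Theorem 3

The residual bound holds by construction. There are at most $n^2$ trials, each with $m=O(n)$ and polynomial running time.

Fix a feasible $x^*$, and put $s=\|x^*\|_0$. Let $\Gamma$ be the least power of two that is at least $4+d/\varepsilon+\|x^*\|_2/E$. The initial list suffices if $s=0$, $s>n$, $N<4$ or $\Gamma>2^n$. Otherwise the pair $(s,\Gamma)$ is tried, since $\|y\|_2\le E+d\|x^*\|_2\le\Gamma^3E$.

*Step 1: the coarse fit.* Work on the reflected cube, of side $L=2N$, translating it to $[0,L)^q$ when using tiles. The function $Dx^*$ extends to a tame sum $f$ with $\#f\le2^qs$ and $\|\bar y-f\|_2\le\bar E$. Since $\tau s=\bar E^2$, Theorems 1 and 2 show that $h=f-g_1$ is tame and

$$\#g_1+\#h\lesssim s,\qquad\|h\|_2\lesssim\bar E. \tag{9}$$

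*Step 2: each tile is $\approx$ a tame sum with $\lesssim c_R$ terms.* After reflections, the $a$-th factor of $R$ is supported in $[0,2\ell_a)$. On $[0,L)\cap[0,4q\ell_a]$, Lemma 1 approximates this factor by a tame sum $R_a$ with $\lesssim1$ terms.

Put $u=\sum_a(\ell_{\max}/\ell_a)t_a$, which is an integer. Let $W$ be the window of $[0,2q\ell_{\max}]$ with margin $2q\ell_{\max}$. Then $W(u)=1$ on the support of $R$. Conversely, $W(u)\ne0$ forces $t_a\le4q\ell_a$ for all $a$. Hence

$$R\approx W(u)\prod_aR_a(t_a)\quad\text{on }[0,L)^q.$$

The range of $u$ has length $O(L\ell_{\max}/\ell_{\min})$. The expansion of $W(u)$ therefore has $\lesssim c_R$ terms.

*Step 3: a representation of $h$ in tile atoms.* For a tile $R$, slice $h$ along all axes except the chosen one of smallest scale, using the margins from Section 3.4. The number of slices satisfies $\operatorname{vol}R/\ell_{\min}\lesssim P$.

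After reflection, the remaining factor is supported in $[0,L-w)$, where $w=\lfloor L/8\rfloor$. Apply (5) to each $\tilde h_k$, with the filter for its own frequencies. On $[0,L-w)$, this approximates $\tilde h_k$ by a sum on the grid $(2\pi/L)\mathbb Z$ whose coefficients have $\ell_1$-norm

$$\lesssim\sqrt{\#\tilde h_k/L}\ \|\tilde h_k\|_{[0,L)}.$$

Reassembly, Cauchy–Schwarz and Lemma 1 give a tame sum $H_R$ with

$$RH_R\approx Rh,\qquad|H_R|_1\lesssim\sqrt{\frac{\#h}{PL}}\,(\|h\|_2+\nu).$$

Since $c_R\operatorname{vol}R\lesssim PL$, (9) yields $\sqrt{c_R\operatorname{vol}R}\,|H_R|_1\lesssim\sqrt s\,\bar E$. Summing over tiles gives a tame coefficient vector $x^\circ$ for the matrix $A$ of tile atoms, with

$$Ax^\circ\approx h,\qquad\sum_j\sqrt{c_j}\,|x_j^\circ|\lesssim\sqrt s\,\bar E.$$

*Step 4: the final pursuit.* Choose $C_1$ so that $\gamma\|x^\circ\|_2\le\varepsilon\bar E/4$. Since $\bar y-g_1=(\bar y-f)+h$,

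$$\sqrt{F(x^\circ)}\le(1+\varepsilon/4)\bar E+\nu.$$

Apply Lemma 2 with $\eta=\varepsilon\bar E/4$. The stopping threshold is reached with total cost $\lesssim s/\varepsilon^2$, and the coefficients are tame. By Step 2, $g_1+g_2$ is $\approx$ a tame sum with $\lesssim s/\varepsilon^2$ terms.

*Step 5: conversion to $D$.* On each axis, expand every tone using $I=[-N,N)$, margin $M-N$ and period $2M$. Since $M\ge2N$, this multiplies the number of terms by $\lesssim1$ and adds error $\nu$. All frequencies now lie in $(\pi/M)\mathbb Z^q$.

Average over the reflections and take the real part. This operation is a contraction that fixes $\bar y$. It maps each term to zero or to a real multiple of one atom (2). Restricting to $[0,N)^q$ divides the residual norm by $2^{q/2}$. The resulting code has $\lesssim s/\varepsilon^2$ nonzeros and residual at most $(1+3\varepsilon/4)E+\nu\le(1+\varepsilon)E$. Substituting $m=O(\log\Gamma)$ completes the proof. ∎

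### A.8. Proof of Corollary 1

Let $E^*$ be the minimum in the statement, attained at $x^*$. If $E^*\ge\|y\|_2$, zero suffices. Otherwise $\delta\|y\|_2/d\le E^*<\|y\|_2$, since $D$ has operator norm at most $d$.

Run RTSP with accuracy $\varepsilon/3$ for tolerances on a geometric grid of ratio $1+\varepsilon/3$ covering this range. One tolerance satisfies $E^*\le E\le(1+\varepsilon/3)E^*$, and for it $\|x^*\|_2/E\le1/\delta$. By Theorem 3, its output meets both required bounds. Return the code of smallest residual among zero and the outputs that meet the sparsity bound. ∎

### A.9. Proof of Corollary 2

Rescale so that $\sigma=1$. For every tile of $[0,N)^q$, slice $y$ in all $q$ directions. Each slice is a linear functional of $y$ of norm at most one, and there are polynomially many. With probability at least $1-1/\Gamma$, all noise slices have modulus at most $\lambda=C\sqrt{\log\Gamma}$.

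On this event, hard thresholding at $2\lambda$ estimates each clean slice $y_{0,k}$ with error at most $3\min(|y_{0,k}|,\lambda)$. Fix an admissible $x$, and put $f=Dx$ and $\Theta=\|f-y_0\|_2^2+\|x\|_0+1$. For each tile, Lemma 1 gives

$$\sum_k\min(|y_{0,k}|,\lambda)^2\le\lambda^2\sum_k\#\tilde f_k+\sum_k|y_{0,k}-\tilde f_k|^2\lesssim\Theta.$$

Let $g_R$ be the reassembly of the thresholded slices, and let $\tilde y=\operatorname{Re}\sum_RRg_R$. Then $\tilde y$ is tame, and $\|\tilde y-y_0\|_2^2\lesssim\Theta$ by Lemma 1(b).

Reflect $\tilde y$, code it on the whole cube at price one, and convert the result as in Step 5 of Appendix A.7. With $f$ as the competitor, (3) gives $\|\tilde y-D\hat x\|_2^2+\|\hat x\|_0\lesssim\Theta$. The triangle inequality finishes the proof. ∎
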